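# SGD and the Price of Changing the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) reaches excess risk $\varepsilon$ with $O(1/\varepsilon^2)$ samples, in any dimension, as soon as the population loss is convex. Kale, Sekhari and Sridharan showed that regularized empirical risk minimization can fail in this setting. Their example, however, is cured by a small change of the loss. We ask whether such a cure always exists, allowing a new loss, a new parameter space, and an arbitrary map back to the original parameters. We show that it does not, and we determine the price in dimension $d$:

1. There is a problem for which every such reformulation that is learnable for all distributions needs $\mathrm{poly}(\varepsilon)\,d^{1-O(\varepsilon^2)}$ samples. At $\varepsilon=1/\sqrt{\log d}$, the worst-case price is $\widetilde\Theta(d)$, while SGD needs $O(\log d)$ samples.
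2. If the new losses must be convex and Lipschitz, the accuracy to which they must be minimized is $d^{-\Theta(1/\varepsilon^2)}$ in the worst case, however many parameters are used.

Both lower bounds come from one construction, and both rest on the concavity of the optimal risk as a function of the distribution.

## 1 Introduction

We study the minimization of a population loss $F_{\mathcal D}(w)=\mathbb E_{z\sim\mathcal D}[f(w;z)]$ from i.i.d. samples. In classical Stochastic Convex Optimization (SCO), every $f(\cdot;z)$ is convex and Lipschitz. Both SGD and Regularized Empirical Risk Minimization (RERM) then learn at a dimension-free rate, for every distribution (Shalev-Shwartz et al., 2009). Kale, Sekhari and Sridharan (2021) consider the weaker condition

$$\textbf{Assumption I:}\quad F_{\mathcal D}\text{ is convex.}$$

SGD keeps its rate under this condition, and they prove that every regularizer fails on some such problem. Their result leaves two questions about the loss itself.

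**Is the loss to blame?** Their hard loss is $y\,\|(w-\alpha)\odot x\|$, with a biased random sign $y$. On the distributions in their proof, deleting $y$ only rescales the population loss. The resulting loss is convex, and RERM learns it. Replacing an inconvenient loss by a convex surrogate is routine in learning theory. If this were always possible at moderate cost, Assumption I would describe classical SCO problems written in an unfortunate way.

**Can the guarantee be made distribution free?** Assumption I restricts the distribution, whereas the usual guarantees from uniform convergence, stability and online learning hold for all distributions. So one can ask for much less than convexity. Can the problem be reduced to *any* problem that *some* algorithm learns, for all distributions, from few samples?

We show that both hopes fail. Some problems that SGD solves at a dimension-free rate have no dimension-free reduction to distribution-free learning.

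### 1.1 Our Contributions

1. **SGD and Distribution-Free Surrogates.** In Section 3, we give a loss for which every distribution-free surrogate needs $\mathrm{poly}(\varepsilon)\,d^{1-O(\varepsilon^2)}$ samples. We assume nothing about the surrogate's geometry, convexity or scale, or about its learning algorithm. A simple covering argument gives an upper bound linear in $d$.
2. **SGD and Convex Surrogates.** In Section 4, we show that convex Lipschitz surrogates may have to be minimized to accuracy $d^{-\Omega(1/\varepsilon^2)}$. We also construct, for every loss, a convex surrogate that matches this up to the constant in the exponent.

### 1.2 Preliminaries

Throughout, $\mathcal W$ is the Euclidean unit ball of $\mathbb R^d$, the instance space $\mathcal Z$ is finite, and each $f(\cdot;z)$ is continuously differentiable. We normalize the Lipschitz and variance conditions of Kale et al. (2021) as

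$$\textbf{Assumption II:}\quad \sup_{w\in\mathcal W}\mathbb E_{z\sim\mathcal D}\|\nabla f(w;z)\|^2\le1 .$$

Let $\mathscr D_c$ be the set of distributions that satisfy Assumptions I and II. For $\mathcal D\in\mathscr D_c$, projected SGD with averaging has expected excess risk $O(1/\sqrt n)$ after $n$ samples (Nemirovski and Yudin, 1983).

**Definition 1 (Surrogate).** Let $\Theta$ be a set, $g:\Theta\times\mathcal Z\to\mathbb R$ a bounded loss, and $\psi:\Theta\to\mathcal W$ an arbitrary map, called the link. Write

$$G_{\mathcal D}(\theta)=\mathbb E_{z\sim\mathcal D}[g(\theta;z)],\qquad V(\mathcal D)=\inf_{\theta\in\Theta}G_{\mathcal D}(\theta).$$

These form an *$\varepsilon$-surrogate for $f$ with gap $\gamma>0$* if, for all $\mathcal D\in\mathscr D_c$ and $\theta\in\Theta$,

$$G_{\mathcal D}(\theta)-V(\mathcal D)\le\gamma\quad\Longrightarrow\quad F_{\mathcal D}(\psi(\theta))-\min_{\mathcal W}F_{\mathcal D}\le\varepsilon .$$

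Subtracting a function of $z$ changes no excess risk, so we always assume $\inf_\theta g(\theta;z)=0$.

**Definition 2.** A surrogate is *distribution free with $n\ge1$ samples* if some possibly randomized algorithm $A$ satisfies

$$\mathbb E_{S\sim\mathcal D^n}[G_{\mathcal D}(A(S))]-V(\mathcal D)\le\gamma/2\qquad\text{for every distribution }\mathcal D\text{ on }\mathcal Z.$$

It is *convex* if $\Theta$ is a compact convex set of diameter at most $1$ in a Euclidean space of any dimension, and every $g(\cdot;z)$ is convex and $1$-Lipschitz.

A distribution-free surrogate solves the original problem with probability at least $1/2$, by Markov's inequality. A convex surrogate is distribution free with $O(1/\gamma^2)$ samples, using either SGD or RERM.

The gap is what makes the question meaningful. Without it, $\theta$ could store the empirical distribution and the link could do all the learning.

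## 2 Related Work

The closest work is that of Kale et al. (2021). Besides their RERM lower bound, they give a distribution-free problem on which SGD has a better rate than RERM whenever the population loss is convex. Later separations concern full-batch methods (Amir et al., 2021; Livni, 2024), empirical minimizers of convex losses (Burla and Livni, 2026), and empirical landscapes (Wang et al., 2026). All of these keep the loss fixed. Our lower bounds allow it to be redesigned.

Definition 1 follows the reductions of Chornomaz et al. (2024) and the older theory of calibration (Bartlett et al., 2006). Chornomaz et al., and Ramaswamy and Agarwal (2016), bound the dimension needed by convex formulations. We leave that dimension unrestricted.

Feldman et al. (2015, 2017) rule out convex relaxations by showing that the underlying problem is hard for statistical queries. That route is closed here, since inexact gradient descent solves our problems with polynomially many such queries. For many supervised losses, realizable learners can be turned into agnostic ones (Hopkins et al., 2022). Theorem 1 shows that Assumption I cannot be removed at a dimension-free cost, even after changing the loss.

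Our constructions borrow several devices:

- The population loss is built from the chain function of Nemirovski (1994).
- Nearly orthogonal vectors that are switched on at random appear in Feldman (2016).
- Selecting a member of a set by a random ranking is the idea behind min-wise hashing (Broder, 1997).
- The convex upper bound uses randomly shifted rounding, as in Impagliazzo et al. (2022).

## 3 SGD vs Distribution-Free Surrogates

Below, $\varepsilon_0,c,C$ denote positive absolute constants.

**Theorem 1.** *Let $0<\varepsilon\le\varepsilon_0$ and $d\ge1$.*

*(a) There is a loss $f$ on $\mathcal W$ such that every $\varepsilon$-surrogate that is distribution free with $n$ samples satisfies*

$$n\ \ge\ \varepsilon^{C}\,d^{\,1-C\varepsilon^2}.$$

*(b) Every loss has an $\varepsilon$-surrogate that is distribution free with $O(d\,\varepsilon^{-4}\log(1/\varepsilon))$ samples.*

At $\varepsilon=1/\sqrt{\log d}$ the two bounds agree up to logarithmic factors. The separation also holds for very regular losses.

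**Corollary 1.** *For all large $d$, there are an accuracy $\varepsilon=1/\mathrm{polylog}(d)$ and a loss, $1$-Lipschitz and $1$-smooth for every $z$, with the following property. SGD attains expected excess risk $\varepsilon$ on $\mathscr D_c$ with $\mathrm{polylog}(d)$ samples, while every distribution-free $\varepsilon$-surrogate needs $d/\mathrm{polylog}(d)$ samples.*

The proofs are in Appendices A and B. We outline the idea here.

The population minimizer is determined by $T\approx1/\varepsilon^2$ secret groups $K_1,\dots,K_T$, each containing between $R$ and $2R$ nearly orthogonal vectors. An example ranks the members of each group at random and lists them among many impostors. The last member of $K_t$ carries a hint, consisting of the first $R$ members of $K_{t+1}$. The other members carry random hints. Once $w$ is correlated with $K_t$, the gradient can locate the last member and follow its hint. We arrange this so that the population loss is convex.

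Now condition the distribution on the identity $a$ of the last member of $K_t$. Then $a$ never appears in a hint. It looks like one of the impostors, and the group it points to is lost with it. From $n$ samples, the conditioned distribution looks like one in which $K_t$ has one member fewer and the chain stops there.

A distribution-free learner must be nearly optimal on these conditioned distributions too. Since $V$ is concave, it follows that *the whole of level $t+1$ can be worth no more to the surrogate than one member of level $t$*, up to the learner's error. Averaging over group sizes loses a factor $R$ at each level, so the last level is worth only about $R^{-T}$ times the range of $V$.

Finally, learnability from $n$ samples forces this range to be $O(n^2\gamma)$. Taking $R=O(n^{3/T})$ gives a contradiction, and the construction fits in dimension $n\cdot\mathrm{poly}(R,T)$.

## 4 SGD vs Convex Surrogates

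Suppose every $f(\cdot;z)$ is already convex, and let $\Lambda=4/\varepsilon$. The convex $\Lambda$-Lipschitz envelope $\min_{w'}\{f(w';z)+\Lambda\|w-w'\|\}$ is within $2(\|\nabla f(w;z)\|-\Lambda)_+$ of $f(w;z)$. After rescaling, it is a convex surrogate with gap $\Omega(\varepsilon^2)$. When only the population loss is convex, the best gap can be far smaller.

**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-C}$.*

*(a) There is a loss $f$ on $\mathcal W$ for which every convex $\varepsilon$-surrogate has gap $\gamma\le d^{-c/\varepsilon^2}$.*

*(b) Every loss has a convex $\varepsilon$-surrogate with gap $\gamma\ge d^{-C/\varepsilon^2}$.*

Thus convexifying the loss can replace the sample guarantee $O(1/\varepsilon^2)$ by $d^{\Theta(1/\varepsilon^2)}$. The number of SGD steps moves into the exponent.

Part (a) uses the same construction. Far fewer impostors are needed against a convex surrogate, so $R$ can be a power of $d$. Part (b) encodes all rounded runs of gradient descent in one convex program, with geometrically decreasing weights on the steps. Both proofs are in Appendix C.

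Our surrogates act on one example at a time. Some such restriction is necessary, since a loss that sees $O(1/\varepsilon^2)$ examples at once can run SGD internally. We leave open the exact exponent of $d$ in Theorem 1 for fixed $\varepsilon$.

## References

- I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). arXiv:2107.00469, 2021.
- P. Bartlett, M. Jordan, J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
- A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
- B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
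- V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- S. Kale, A. Sekhari, K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
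- H. Ramaswamy, S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- P. Wang, M. Díaz, L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

## Appendix A: Lower bound construction

Fix integers $T\ge3$, $R\ge4$ and $q\ge1$. A probability $p$ and a dimension $D$ will be chosen in Lemma 3. We write $\mathrm{poly}$ for a quantity bounded by $(RT)^{O(1)}$ with an absolute exponent. In particular, such bounds do not depend on $q$ or $D$.

### A.1 The distributions

We use the following objects.

- A *name* is a unit vector in $\{\pm D^{-1/2}\}^D$.
- A *group* is a list of between $R$ and $2R$ names.
- A *chain* is a possibly empty sequence of groups.
- A *record* consists of a level $t\in[T]$, a rank $i\in[2R]$, a name, and a *hint*. The hint is a list of $R$ names, except at level $T$, where it is empty.

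The random procedure $\mathrm{Emit}(t,\mathcal C)$ takes a level and a chain. It outputs records and returns a hint.

1. If $t>T$, return the empty hint.
2. If $\mathcal C$ is empty, replace it by a single group of $2R$ *fresh* names, drawn independently and uniformly.
3. Shuffle the first group of $\mathcal C$ uniformly into $(k_1,\dots,k_r)$. Let $\mathcal C'$ be the rest of the chain.
4. Set $H_r=\mathrm{Emit}(t+1,\mathcal C')$, and $H_i=\mathrm{Emit}(t+1,\emptyset)$ for $i<r$. These calls are independent.
5. Output the records $(t,i,k_i,H_i)$ for $i\le r$. Return $(k_1,\dots,k_R)$.

A *type* is a triple $(t,i,r)$ with $1\le t<T$, $R<i\le2R$ and $r\in\{R,2R\}$. A *decoy* of this type is a pair $(a,K)$, where $a$ is a name and $K$ is a group of size $r$.

A *world* $\omega$ consists of a chain of length between $1$ and $T$, together with between $q$ and $2q$ decoys of each type. An example from $\mathcal D_\omega$ is generated as follows.

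1. Run $\mathrm{Emit}(1,\cdot)$ on the chain. Store the returned hint in a special record of level $0$, which has no name or rank.
2. Switch each decoy *on* independently with probability $p$. Each decoy $(a,K)$ of type $(t,i,r)$ that is on outputs the record $(t,i,a,\mathrm{Emit}(t+1,(K)))$.
3. The example is the multiset of all records output, including those from recursive calls.

An example has at most $N=qT(2R)^{T+3}$ records, and a world has at most $N$ names. Let $\mathcal Z$ be the set of multisets of at most $N$ records, exactly one of which has level $0$. We write $\mathcal D_\omega^j$ for the law of the example conditioned on decoy $j$ being on.

In a *random world with sizes $(r_1,\dots,r_t)$*, the chain has groups of these sizes. The decoy counts of the different types are independent and uniform on $\{q,\dots,2q-1\}$, and all names are independent and uniform.

**Lemma 1.**

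*(a) Suppose the chain of $\omega$ has length less than $T$. Form $\omega^+$ by appending a uniformly random group of size $2R$. Then $\mathcal D_\omega=\mathbb E[\mathcal D_{\omega^+}]$.*

*(b) Suppose the chain is $(K_1,\dots,K_{t+1})$, where $t\ge1$, $|K_t|>R$ and $|K_{t+1}|\in\{R,2R\}$. For an entry $a$ of $K_t$, replace the chain by $(K_1,\dots,K_t\setminus a)$ and add a decoy $(a,K_{t+1})$ of type $(t,|K_t|,|K_{t+1}|)$ that is always on. Then $\mathcal D_\omega$ is the average over $a$ of the resulting distributions.*

**Proof.** Part (a) is step 2 of Emit. For (b), condition on $a$ being last in the shuffle of $K_t$. The other entries are uniformly shuffled, each calls Emit on the empty chain, and the first $R$ of them form the returned hint. This is exactly how $K_t\setminus a$ is emitted as the last group of a chain. The record of $a$, together with its recursive call, is the output of the added decoy. ∎

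### A.2 The loss

Let $\nu=1/(10T)$. Let $\xi_1,\dots,\xi_T$ be independent, each with a fixed smooth compactly supported density rescaled to $[0,\nu/2]$. Define the convex function

$$\Phi(x)=\mathbb E\max_{t\in[T]}(\xi_t-x_t-t\nu),\qquad x\in\mathbb R^T.$$

Its partial derivatives of order $s\in\{1,2,3\}$ are $O(\nu^{1-s})$. Moreover, $-\partial_t\Phi(x)$ is the probability that index $t$ attains the maximum. Hence

$$\sum_t|\partial_t\Phi(x)|=1,\qquad\quad \partial_t\Phi(x)\ne0\ \Longrightarrow\ x_s\ge x_t+\nu/2\ \text{ for all }s<t.\tag{1}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a threshold $\tau\le\nu/16$, set

$$h(s)=s\,\zeta(|s|/\tau),\qquad \bar h(s)=s-h(s),\qquad \chi(s)=\zeta(8s/\nu),$$

$$\Psi_t(y,s)=\Phi\big(y+\bar h(s)e_t\big)-\Phi(y).$$

Both $h$ and $\chi$ vanish on $[-\tau,\tau]$. Also, $|\bar h|\le2\tau$ and $|h'|,|\bar h'|=O(1)$.

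**Lemma 2.** *Let $x\in\mathbb R^T$ and $y=(h(x_t))_{t}$. Then $\Phi(x)=\Phi(y)+\sum_t\Psi_t(y,x_t)$. If $t\ge2$ and $\Psi_t(y,x_t)\ne0$, then $\chi(x_{t-1})=1$.*

**Proof.** Call $t$ small if $|x_t|<2\tau$. For all other indices, $y_t=x_t$ and $\Psi_t=0$. Consider the box in which the small coordinates range over $[-2\tau,2\tau]$ and the others are fixed. It contains $x$, $y$ and every $y+\bar h(x_t)e_t$. Since $4\tau<\nu/2$, (1) shows that on this box $\Phi$ depends only on the first small coordinate. This gives the identity.

If $\Psi_t\ne0$, then $t$ is small and $\partial_t\Phi\ne0$ somewhere between $y$ and $y+\bar h(x_t)e_t$. By (1), $h(x_{t-1})\ge\nu/2-2\tau\ge\nu/4$. Hence $x_{t-1}\ge\nu/4$. ∎

Write $w=(w_1,\dots,w_T)\in\mathbb R^{TD}$, and put $x_t(k)=\sqrt{RT}\,\langle k,w_t\rangle$ for a name $k$. For a record $\rho$ of level $t\ge1$ with name $k$, put $x_\rho=x_t(k)$. Let $k_{\rho,j}$ be the $j$th name in the hint of $\rho$. For $j\in[R]$, define $y^j\in\mathbb R^T$ and the weights $\pi_\rho$ by

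$$y^j_t=\sum_{\rho\text{ of level }t\text{ and rank }j}h(x_\rho),\qquad\quad \pi_\rho=\chi(x_\rho)\prod_{\rho'}\big(1-\chi(x_{\rho'})\big).$$

The product runs over records with the same level as $\rho$ and a higher rank. If $\rho$ has level $t$, let $y^{j,\rho}$ be $y^j$ with coordinate $t$ replaced by $h(x_\rho)$. For the record of level $0$, set $\pi_\rho=1$ and $y^{j,\rho}=y^j$.

Let $\mu=\tau^2/(4RT)$. A list of names is *regular* if any two entries have inner product at most $\mu$ in absolute value. An example is regular if the names of its records are, and a world is regular if its names are. For a regular example, define

$$\tilde f(w;z)=\frac1{R\sqrt T}\sum_{j=1}^R\Big[\Phi(y^j)+\sum_{t=1}^T\ \sum_{\rho\text{ of level }t-1}\pi_\rho\,\Psi_t\big(y^{j,\rho},x_t(k_{\rho,j})\big)\Big].\tag{2}$$

For other examples, set $\tilde f=0$. With $C_0$ a large absolute constant, the loss is

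$$f(w;z)=\frac1{C_0}\Big(\tilde f(w;z)+\frac{\|w\|^2}{50\sqrt T}\Big).$$

**Lemma 3.** *There are an absolute constant $c_0\in(0,1]$ and choices $\tau,p\ge1/\mathrm{poly}$ and $1000T\le D\le\mathrm{poly}\cdot\log(2q)$ for which the following hold.*

*(a) Every $f(\cdot;z)$ has gradient and Hessian of norm at most $\mathrm{poly}$ on $\mathcal W$.*

*(b) A random world is regular with probability at least $0.95$.*

*(c) If $\omega$ is regular and has chain $(K_1,\dots,K_T)$, then $\mathcal D_\omega\in\mathscr D_c$. Every $w\in\mathcal W$ with $|K_T|^{-1}\sum_{k\in K_T}x_T(k)\le0.1$ has excess risk greater than $c_0/\sqrt T$.*

**Proof.** Fix a world as in (c). Let $f^\circ$ be the expression (2) computed from the record of level $0$ and the records of the members of $K_1,\dots,K_T$ only. We define $f^\circ$ whether or not the example is regular.

*Step 1: the gradient of $f^\circ$.* Suppose the example is regular. The names in a hint belong to distinct records, so $\|\sum_jc_jk_{\rho,j}\|^2\le2\sum_jc_j^2$. In $f^\circ$, the ranks within a level are distinct, so the weights $\pi_\rho$ of each level sum to at most one. The gradient has three parts.

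- The terms $\Phi(y^j)$ contribute squared norm $O\big(R^{-1}\sum_{j,t}\partial_t\Phi(y^j)^2\big)$. This is $O(1)$ by (1).
- Next, differentiate the second argument of $\Psi_t$. Let $\beta_{t,j}$ be the probability that $t$ gives one of the two largest terms in the maximum defining $\Phi(y^j)$. Then $\sum_t\beta_{t,j}=2$. Since $y^{j,\rho}$ and $y^j$ differ only in coordinate $t-1$, we have $|\partial_t\Phi(y^{j,\rho}+se_t)|\le\beta_{t,j}+O(\tau/\nu)$ for $|s|\le2\tau$. This part therefore has squared norm $O\big(R^{-1}\sum_{j,t}(\beta_{t,j}+\tau/\nu)^2\big)=O(1+T\tau^2/\nu^2)$.
- Differentiating $\pi_\rho$ leaves a factor $|\Psi_t|\le2\tau$. Differentiating the first argument of $\Psi_t$ gives a difference of gradients of $\Phi$ at points at most $2\tau$ apart. As $|h'|=O(1)$, these terms have total norm at most $\tau\cdot\mathrm{poly}$, where the polynomial does not depend on $\tau$.

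Fix $\tau=1/\mathrm{poly}$ small enough that $\|\nabla f^\circ\|=O(1)$ on regular examples.

*Step 2: few names matter at any point.* Let $m=\lfloor2RT/\tau^2\rfloor$. Any $m+1$ names from a regular list have a Gram matrix of norm at most $1+m\mu\le2$. Their values $x_t(k)^2$ thus sum to at most $2RT$. So for each $w$ and $t$, at most $m$ names in a regular list satisfy $|x_t(k)|\ge\tau$.

Records with $|x_\rho|<\tau$ do not affect (2) near $w$. Locally, (2) is therefore built from $\mathrm{poly}$ many records, using functions whose first three derivatives are at most $\mathrm{poly}$. The value, gradient and Hessian of $\tilde f$ are thus at most $\mathrm{poly}$, which proves (a). The same bounds hold for $f^\circ$, which uses at most $2R$ records per level.

*Step 3: $\tilde f$ is usually $f^\circ$.* Fix $w$. The two functions agree near $w$ unless the example is irregular or a record omitted from $f^\circ$ has $|x_\rho|\ge\tau$. Apply Hoeffding's inequality to the fresh names, and Step 2 to the names in decoys. The exceptional event has probability at most

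$$N^2e^{-\mu^2D/2}+2Ne^{-\tau^2D/(2RT)}+Tmp.\tag{3}$$

The first term also bounds the probability that a random world is irregular.

*Step 4: the mean of $f^\circ$.* First consider the terms $\Phi(y^j)$, together with the terms in which $\rho$ has level $0$ or is last in its group. Each involves one member of every $K_t$, and these members are independent and uniform. For a last member, $\pi_\rho=\chi(x_\rho)$, which equals one whenever its term is nonzero, by Lemma 2. The identity in Lemma 2 shows that these terms have total expectation

$$F^\circ(w)=\frac1{\sqrt T}\,\mathbb E_{k_1\sim K_1,\dots,k_T\sim K_T}\,\Phi\big(x_1(k_1),\dots,x_T(k_T)\big).$$

This function is convex.

Condition on the shuffles of $K_1,\dots,K_T$. Every other term has the form $Q(w,s)$, where $s=x_t(k)$ for an independent fresh name $k$. Here $Q(w,0)=0$, and the first three derivatives of $Q$ are at most $\mathrm{poly}$.

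Take a unit direction $v$, and put $\dot s=\sqrt{RT}\langle k,v_t\rangle$. The value of the term and its first two derivatives along $v$ are at most $\mathrm{poly}\cdot(|s|+|\dot s|+\dot s^2)$ in absolute value. Both $\mathbb Es^2$ and $\mathbb E\dot s^2$ are at most $RT/D$. The expected sum of these terms therefore has value, gradient and Hessian of norm at most $\mathrm{poly}/\sqrt D$.

*Step 5: conclusion.* We have $\log N\le\log q+\mathrm{poly}$. Taking $1/p$ and $D/\log(2q)$ to be large powers of $RT$ makes both (3) and $D^{-1/2}$ smaller than any prescribed inverse power of $RT$. This gives (b). By Steps 1–4, it also gives $\mathbb E\|\nabla\tilde f\|^2=O(1)$ and

$$\mathbb E\tilde f=F^\circ+\mathcal E,\qquad |\mathcal E|,\ \|\nabla^2\mathcal E\|\le\frac1{50\sqrt T}\quad\text{on }\mathcal W.$$

The quadratic term in $f$ outweighs $\nabla^2\mathcal E$, so Assumption I holds. Assumption II holds for large $C_0$.

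Let $w_t^*=(2\sqrt{RT})^{-1}\sum_{k\in K_t}k$. Regularity gives $\|w^*\|\le1$, and at this point $x_t(k)\ge0.4$ for all $t$ and $k\in K_t$. So $F^\circ(w^*)\le-0.4/\sqrt T$. On the other hand, $\Phi(x)\ge-x_T-0.1$, so any $w$ as in (c) has $F^\circ(w)\ge-0.2/\sqrt T$. Accounting for $\mathcal E$ and the quadratic term leaves excess risk at least $0.14/(C_0\sqrt T)$. ∎

### A.3 A bound on the gap of any surrogate

**Lemma 4.** *Consider an $\varepsilon$-surrogate for $f$ with gap $\gamma$, where $\varepsilon\le c_0/\sqrt T$. Suppose that $0\le V\le B$ on all distributions. Suppose also that, for some $\eta\ge0$, every world and every type satisfy*

$$V(\mathcal D_\omega)-\operatorname*{avg}_jV(\mathcal D^j_\omega)\le\eta,\tag{4}$$

*where $j$ ranges over the decoys of that type. Then*

$$0.9\,\gamma\le BR^{1-T}+\tfrac43\,(\eta+B/q).$$

**Proof.** Put $\delta=\eta+B/q$. Let $U(\mathbf r)$ be the expectation of $V(\mathcal D_\omega)$ over a random world with sizes $\mathbf r$.

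Consider $\mathbf r=(r_1,\dots,r_t)$ with $1\le t<T$ and all entries in $\{R+1,\dots,2R\}$. Write $\mathbf r^-=(r_1,\dots,r_t-1)$. We claim that

$$U(\mathbf r,2R)\le U(\mathbf r),\qquad\quad U(\mathbf r,r')\ge U(\mathbf r^-)-\delta\quad\text{for }r'\in\{R,2R\}.\tag{5}$$

As an infimum of linear functions, $V$ is concave. The first inequality thus follows from Lemma 1(a).

For the second, apply concavity to Lemma 1(b). Each component comes from a random world with sizes $\mathbf r^-$, modified in two ways. The count of one type is uniform on $\{q+1,\dots,2q\}$, and one decoy of that type is forced on. By exchangeability, we may regard this decoy as uniformly chosen. By (4), releasing it increases the expectation of $V$ by at most $\eta$. Restoring the law of the count changes the expectation by at most $B/q$. This proves (5).

Let $\Delta(\mathbf r)=U(\mathbf r)-U(\mathbf r^-)$. Telescoping and (5) give

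$$\sum_{r'=R+1}^{2R}\Delta(\mathbf r,r')=U(\mathbf r,2R)-U(\mathbf r,R)\le\Delta(\mathbf r)+\delta .$$

So some $r'$ satisfies $\Delta(\mathbf r,r')\le(\Delta(\mathbf r)+\delta)/R$. Telescoping at the first level gives an $r_1$ with $\Delta(r_1)\le B/R$. By induction, there is an $\mathbf r$ of length $T-1$ with $\Delta(\mathbf r)\le BR^{1-T}+\delta/(R-1)$. One more use of (5), with $R\ge4$, yields

$$U(\mathbf r)-U(\mathbf r,2R)\le BR^{1-T}+\tfrac43\delta.\tag{6}$$

Draw $\omega$ with sizes $\mathbf r$, and choose $\theta_\omega$ with surrogate excess risk at most $\lambda>0$ under $\mathcal D_\omega$. Then append an independent random group $K_T$ of size $2R$ to obtain $\omega^+$. By Lemma 1(a),

$$\mathbb E\big[G_{\mathcal D_{\omega^+}}(\theta_\omega)-V(\mathcal D_{\omega^+})\big]\le U(\mathbf r)-U(\mathbf r,2R)+\lambda.\tag{7}$$

The point $w=\psi(\theta_\omega)$ is independent of $K_T$. At this point, the average of $x_T(k)$ over $K_T$ has second moment at most $T/(2D)$. It therefore exceeds $0.1$ with probability at most $0.05$.

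By Lemma 3, with probability at least $0.9$ we have $\mathcal D_{\omega^+}\in\mathscr D_c$ and $w$ has excess risk greater than $\varepsilon$. On that event, Definition 1 forces the surrogate excess risk to exceed $\gamma$. The left side of (7) is thus at least $0.9\gamma$. Combine this with (6) and let $\lambda\to0$. ∎

In both lower bounds below, we take $T=\lfloor c_0^2/\varepsilon^2\rfloor$, which is at least $3$ for small $\varepsilon_0$. The construction embeds in any dimension $d\ge TD$ by ignoring the extra coordinates.

## Appendix B: Missing proofs from Section 3

### B.1 Supporting technical results

Definition 1 does not fix the scale of $g$. The next lemma shows that learnability does.

**Lemma 5.** *Let $A$ be the algorithm of a surrogate that is distribution free with $n$ samples. Then, for all $\mathcal D$ and $z$,*

$$\mathbb E_{S\sim\mathcal D^n}[g(A(S);z)]\le36n^2\gamma .$$

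*Consequently, $0\le V\le36n^2\gamma$, and $\mathbb E_A[g(A(S);z)]\le36n^{n+2}\gamma$ for every fixed $S$ and $z$.*

**Proof.** Let $\mathcal D_u=(1-u)\mathcal D+u\delta_z$ and $u_i=i/(4n)$. For $0\le i\le4n-2$, let $\mathcal Q_i$ be the distribution proportional to $(1-u_{i+2})\mathcal D+u_i\delta_z$. Define the affine function

$$L_i(u)=\mathbb E_{S\sim\mathcal Q_i^n}[G_{\mathcal D_u}(A(S))].$$

For $u\in[u_i,u_{i+2}]$, we have $\mathcal D_u\ge(1-\frac1{2n})\mathcal Q_i$, and hence $\mathcal D_u^n\ge\frac12\mathcal Q_i^n$. Excess risks are nonnegative, so $0\le L_i(u)-V(\mathcal D_u)\le\gamma$ on this interval.

It follows that $|L_i-L_{i+1}|\le\gamma$ on an interval of length $1/(4n)$. Therefore $|L_i(1)-L_{i+1}(1)|\le9n\gamma$. Also, $L_{4n-2}(1)\le V(\delta_z)+\gamma=\gamma$. Summing gives $L_0(1)\le36n^2\gamma$. This is the first claim, since $\mathcal Q_0=\mathcal D$.

Averaging over $z\sim\mathcal D$ bounds $V$. For a fixed $S$, take $\mathcal D$ to be its empirical distribution. Then $S$ has probability at least $n^{-n}$, and $g\ge0$ gives the last claim. ∎

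### B.2 Proof of Theorem 1

**Proof of part (a).** Fix $n\ge1$. Use the construction with

$$R=\big\lceil19\,n^{2/(T-1)}\big\rceil,\qquad q=\big\lceil(3600\,n^{n+2})^2\,p^{-(n+1)}\big\rceil .$$

This choice is not circular, since $p$ depends only on $R$ and $T$. Suppose some $\varepsilon$-surrogate is distribution free with $n$ samples. By Lemma 5, we may take $B=36n^2\gamma$ in Lemma 4.

To verify (4), fix a world and a type with $J\ge q$ decoys. Define

$$Y(z_1,\dots,z_{n+1})=\mathbb E_A\big[g(A(z_1,\dots,z_n);z_{n+1})\big].$$

Its mean under $\mathcal D_\omega^{n+1}$ is at least $V(\mathcal D_\omega)$. Its mean under $(\mathcal D_\omega^j)^{n+1}$ is at most $V(\mathcal D_\omega^j)+\gamma/2$.

Include the on/off choices in the probability space. Relative to $\mathcal D_\omega^{n+1}$, the average of the laws $(\mathcal D_\omega^j)^{n+1}$ has density

$$\frac1{Jp^{n+1}}\sum_j\mathbf 1\{\text{decoy }j\text{ is on in all }n+1\text{ examples}\}.$$

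The indicators are independent, so this density has mean one and variance at most $1/(qp^{n+1})$. By Lemma 5, $0\le Y\le36n^{n+2}\gamma$. By Cauchy–Schwarz, the means of $Y$ under the two laws differ by at most $\gamma/100$. Thus (4) holds with $\eta=0.51\gamma$.

Since $R^{T-1}\ge361n^2$ and $B/q\le0.01\gamma$, Lemma 4 gives

$$0.9\gamma\le0.1\gamma+\tfrac43\cdot0.52\gamma<0.8\gamma,$$

a contradiction. Fewer than $n$ samples cannot suffice either, since an algorithm may discard samples.

It remains to count dimensions. We have $R\le20n^{3/T}$, $\log q=O(n\log(nRT))$ and $\log n\le Tn^{1/T}$. Hence $TD\le T^{C_1}n^{1+C_1/T}$ for an absolute constant $C_1$. Take the largest $n$ for which the right side is at most $d$. Every sufficient sample size is then at least

$$(d/T^{C_1})^{1/(1+C_1/T)}\ \ge\ T^{-C_1}d^{\,1-C_1/T}\ \ge\ \varepsilon^Cd^{\,1-C\varepsilon^2}.$$

If no such $n$ exists, the claimed bound is at most one.

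**Proof of part (b).** Let $\Theta\subset\mathcal W$ be an $\varepsilon/4$-net of size $(O(1/\varepsilon))^d$, with the identity link. Let $g(\theta;z)$ be $f(\theta;z)-f(0;z)$, clipped to $[-16/\varepsilon,16/\varepsilon]$.

For $\mathcal D\in\mathscr D_c$, integrating the gradient along a segment shows that this difference has second moment at most one. Clipping therefore changes its mean by at most $\varepsilon/16$. Since $F_{\mathcal D}$ is $1$-Lipschitz, we obtain a surrogate with gap $\varepsilon/2$. By Hoeffding's inequality and a union bound, empirical risk minimization has expected excess risk at most $\varepsilon/4$ with the stated number of samples, for every distribution. ∎

### B.3 Proof of Corollary 1

Apply part (a) with accuracy $1/\sqrt{\log d}$. Then $T=\Theta(\log d)$, and $R=O(1)$ because $n\le d$. By Lemma 3(a), the gradients and Hessians of all losses are at most some $M=\mathrm{polylog}(d)$, with $M\ge1$. Divide the loss and the accuracy by $M$. The set $\mathscr D_c$ can only grow, so the lower bound persists. ∎

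## Appendix C: Missing proofs from Section 4

### C.1 Proof of Theorem 2(a)

For a convex surrogate, $0\le g\le1$, so we may take $B=1$. Fix a world and a type, and abbreviate $\mathcal D=\mathcal D_\omega$.

Let $\theta^*$ minimize $G_{\mathcal D}$. Extend each $g(\cdot;z)$ to a convex $1$-Lipschitz function on the ambient space. By first-order optimality and the sum rule, there are subgradients $s(z)$ at $\theta^*$ with $\|s(z)\|\le1$ and

$$\langle\mathbb E_{\mathcal D}s,\theta-\theta^*\rangle\ge0\qquad\text{for all }\theta\in\Theta.$$

Convexity and the bound on the diameter give

$$V(\mathcal D^j)\ge\mathbb E_{\mathcal D^j}[g(\theta^*;z)]-\|\mathbb E_{\mathcal D^j}s-\mathbb E_{\mathcal D}s\|.$$

Put $\phi(z)=(g(\theta^*;z),s(z))$, so that $\|\phi\|^2\le2$. Let $I_j$ indicate that decoy $j$ is on. Then

$$V(\mathcal D)-V(\mathcal D^j)\le\sqrt2\,\big\|\mathbb E[(I_j/p-1)\phi]\big\|.$$

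The variables $I_j/p-1$ are orthogonal, with second moments at most $1/p$. By Bessel's inequality, $\sum_j\|\mathbb E[(I_j/p-1)\phi]\|^2\le2/p$. Hence (4) holds with $\eta=2/\sqrt{pq}$.

Take $q=\lceil R^{2T}/p\rceil$. Lemma 4 gives $0.9\gamma\le R^{1-T}+4R^{-T}$, so $\gamma\le R^{2-T}$. Now $\log q\le\mathrm{poly}$, and thus $TD\le(RT)^{C_2}$ for an absolute constant $C_2$.

Choose $R=\lfloor d^{1/C_2}/T\rfloor$. If $d\ge\varepsilon^{-C}$ with $C$ large, then $R\ge\max\{4,d^{1/(2C_2)}\}$. This proves $\gamma\le d^{-c/\varepsilon^2}$. ∎

### C.2 Proof of Theorem 2(b)

This proof does not use the notation of Appendix A.

**Rounded gradient descent.** Put $\Lambda=16/\varepsilon$ and $T=\lceil100/\varepsilon^2\rceil$. Let $\phi(w;z)=\nabla f(w;z)/\Lambda$ if this vector has norm at most one, and $\phi(w;z)=0$ otherwise. For $\mathcal D\in\mathscr D_c$, we have $\|\Lambda\,\mathbb E\phi-\nabla F_{\mathcal D}\|\le1/\Lambda$.

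A sequence of vectors $b=(b_1,\dots,b_T)$ defines iterates

$$w_1=0,\qquad w_{t+1}=\Pi_{\mathcal W}\big(w_t-\Lambda b_t/\sqrt T\big),$$

with average $\bar w(b)=T^{-1}\sum_{t\le T}w_t$. Suppose $\|b_t-\mathbb E\phi(w_t;z)\|\le\Lambda^{-2}$ for all $t$. Then the gradient errors are at most $\varepsilon/8$, and $\|\Lambda b_t\|\le2$. The regret bound for projected gradient descent shows that $\bar w(b)$ has excess risk at most $2.5/\sqrt T+\varepsilon/4\le\varepsilon/2$.

**Shifted grids.** Put $\kappa=\Lambda^{-2}/\sqrt d$, $m=\lceil8dT/\varepsilon\rceil$ and $\beta=\kappa^2/(36m)$. For a shift $\sigma\in[m]^T$, let $\mathcal B_\sigma$ be the finite set of sequences with $b_t\in\kappa(\mathbb Z^d+\sigma_t\mathbf 1/m)$ and $\|b_t\|\le2$. Define

$$c_t(b;z)=\tfrac19\|b_t-\phi(w_t;z)\|^2\in[0,1].$$

Given $\mathcal D$, construct $b^*$ by successively rounding $\mathbb E\phi(w_t;z)$ to a nearest grid point, with a fixed rule for ties. Then $\bar w(b^*)$ has excess risk at most $\varepsilon/2$.

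Call $\sigma$ *good* if every coordinate being rounded lies at least $\kappa/(2m)$ from the midpoints between grid values. Given the earlier shifts, each coordinate rules out at most one value of $\sigma_t$. So at most a fraction $dT/m\le\varepsilon/8$ of shifts are bad. For a good shift, replacing $b_t^*$ by any other grid point raises $\mathbb Ec_t$ by at least $\kappa^2/(9m)=4\beta$.

**A convex loss for one shift.** Use one block of $d+2$ coordinates for each prefix $v$ of length less than $T$. Embed $b\in\mathcal B_\sigma$ as the vector $e(b)$ whose block $b_{<t}$ equals $(1,b_t,\|b_t\|^2)$ for each $t$, and whose other blocks vanish. Let $\Theta_\sigma$ be the convex hull of these vectors. Its diameter is at most $10\sqrt T$.

A prefix $v$ of length $t-1$ determines $w_t$. With $\phi=\phi(w_t;z)$, define

$$\ell_v(\theta;z)=\tfrac19\big\langle\theta_v,(\|\phi\|^2,-2\phi,1)\big\rangle,\qquad g_\sigma(\theta;z)=\max_{b\in\mathcal B_\sigma}\sum_{t=1}^T\beta^{t-1}\ell_{b_{<t}}(\theta;z).$$

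The loss $g_\sigma$ is convex and $1$-Lipschitz. The value $\ell_v(e(b);z)$ equals $c_t(b;z)\ge0$ if $b$ extends $v$, and is zero otherwise. Therefore

$$g_\sigma(e(b^*);z)=\sum_t\beta^{t-1}c_t(b^*;z).$$

Let $\sigma$ be good, and bound $g_\sigma$ from below by its linear piece indexed by $b^*$. Suppose $b$ first differs from $b^*$ at step $t$. The expectation of this piece at $e(b)$ exceeds $\mathbb Eg_\sigma(e(b^*);z)$ by at least

$$4\beta^t-\sum_{s>t}\beta^{s-1}\ \ge\ 2\beta^t\ \ge\ 2\beta^T.$$

By linearity, a convex combination $\theta=\sum_b\lambda_be(b)$ has excess risk at least $2\beta^T(1-\lambda_{b^*})$. Decode $\theta$ by fixing any such representation and selecting its heaviest sequence. If the excess risk is below $\beta^T$, this returns $b^*$.

**Combining the shifts.** Let $\Theta=\prod_\sigma\Theta_\sigma$, with squared norm $\operatorname{avg}_\sigma\|\theta_\sigma\|^2$. The loss $g=\operatorname{avg}_\sigma g_\sigma(\theta_\sigma;z)$ is convex and $1$-Lipschitz, and $\Theta$ has diameter at most $10\sqrt T$. The link decodes each $\theta_\sigma$ to a sequence $b$ and averages the points $\bar w(b)$.

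Suppose $\theta$ has surrogate excess risk at most $\varepsilon\beta^T/8$. By Markov's inequality, at most a fraction $\varepsilon/8$ of its components have excess risk at least $\beta^T$. So all but a fraction $\varepsilon/4$ of the decoded points have excess risk at most $\varepsilon/2$. The remaining points have excess risk at most $2$. Since $F_{\mathcal D}$ is convex, their average has excess risk at most $\varepsilon$.

Rescaling to diameter one and Lipschitz constant one gives the gap

$$\gamma=\frac{\varepsilon\beta^T}{80\sqrt T}\ \ge\ (d/\varepsilon)^{-O(1/\varepsilon^2)}.$$

For $d\ge1/\varepsilon$, this is at least $d^{-C/\varepsilon^2}$. ∎
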